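# Logarithmic-Time Contextual Bandits with Continuous Actions, without Realizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We reduce contextual bandits with continuous actions to online binary classification, with logarithmic time per round and no assumption on the losses. The reduction competes with any policy that the binary learner can imitate, and its smoothed regret is optimal. We also determine, for every family of binary questions about a finite set of actions, the best regret available to a black-box reduction: it grows as $\sqrt T$, as $T^{2/3}$, or linearly.

## 1 Introduction

A contextual bandit algorithm sees a context, takes an action, and learns the loss of that action only. Often the action is a real number, such as a dose, a price or a transmission rate, and little is known about how the loss depends on it.

Krishnamurthy et al. [1] showed that nothing needs to be known, provided that the benchmark is smoothed over a window of width about $h$. Their algorithm has regret $O(\sqrt{T\ln|\Pi|/h})$ against a policy class $\Pi$, but it enumerates $\Pi$.

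Majzoubi et al. [2] made smoothing practical. Their algorithm, CATS, places a binary learner at each node of a tree over the actions and takes logarithmic time per round. Its regret is $O((T^4\ln|\mathcal F|/h^3)^{1/5})$ for a base class $\mathcal F$. This bound needs i.i.d. data and *realizability*: at each node, some classifier in $\mathcal F$ must point to the better subtree on every context. An assumption about the losses has therefore returned.

As explained in [2], the difficulty is common to tree reductions. They bound the final regret by the regrets of the nodes relative to the *Bayes-optimal* classifier. A learner controls only its regret relative to the best classifier *in its class*.

This paper gives logarithmic-time reductions that transfer regret within the class. The binary learner is asked questions about the benchmark policy's action, and the achievable regret depends on which questions are asked. Below, $L$ measures the learner's complexity; for exponential weights it is the logarithm of the class size. Our contributions are these:

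- **FlowTree** (Algorithm 1) asks whether the action lies in an interval. It makes $O(\log(1/h))$ queries and one update per round. Its regret is $O(\sqrt{TL/h})$ on arbitrary sequences of contexts and losses (Theorem 2).
- **SearchTree** (Algorithm 2) asks only whether the action exceeds a threshold, and needs a weaker learner. Its regret is $O((T/h)^{2/3}L^{1/3})$ (Theorem 3). An off-policy version uses an ordinary classification oracle (Theorem 4).
- We classify all families of questions (Theorem 5). Sublinear regret is possible exactly when the questions linearly span the losses. Square-root regret is possible exactly when they include every single action. The two rates above are optimal, the second up to a factor $\ln(1/h)$, and logarithmically many queries are necessary (Theorem 6).

**Discussion.** Suppose that the learner's answers were the marginals of a distribution over actions. We could then sample from that distribution, as EXP4 [3] does. Separately trained learners have no reason to be consistent in this way, and reading all their answers in order to repair them takes linear time.

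We never repair the answers. Each algorithm has a sampling rule that tolerates inconsistency. Its loss is at most a convex function of the answers, and this function equals the true loss when the answers describe a policy. We train the learner on one random coordinate of a subgradient. In FlowTree, inconsistency can also inflate the variance of the importance weights, and the same penalty pays for that.

Our benchmark differs from that of CATS, and neither guarantee implies the other. Some difference is unavoidable: without realizability, competing with the node classifiers of a tree policy does not suffice to compete with the tree, even at depth two (Section 4).

**Related work.** Efficient algorithms for smoothed regret since CATS use regression oracles and assume that the mean loss is realizable [4, 5, 6]. Agnostic oracle-efficient algorithms for $K$ actions use a multiclass oracle and time polynomial in $K$ [7, 8]. The offset tree [9] and error-correcting tournaments [10] run in logarithmic time but transfer Bayes regret. We know of no earlier logarithmic-time reduction from contextual bandits to binary learning that transfers regret within a class.

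Families of questions are output codes [11]. Threshold questions are standard in ordinal regression [12], and Okoroafor et al. [13] use them for losses of bounded variation with binary outcomes.

We borrow several devices:

- Replacing a constraint by a penalty is standard in online learning [14].
- Sampled flow constraints appear in primal-dual methods for MDPs [15] and in flow networks [16].
- Binary search on an unsorted array underlies the sortedness tester of [17].
- Our random grid is the min-hash selection used in winnowing [18].

Our lower bounds are in the spirit of [9, 19]. The form of Theorem 5 recalls the classification of partial monitoring games [20].

## 2 Preliminaries

**Setting and key definitions.** In round $t\le T$ the algorithm sees $x_t\in\mathcal X$, plays $a_t\in[0,1]$, and observes $\ell_t(a_t)$. Each $\ell_t:[0,1]\to[0,1]$ is measurable. The sequence $(x_t,\ell_t)$ is arbitrary but independent of the algorithm's coins. This includes i.i.d. data.

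Fix a bandwidth $h\in(0,1]$. Let $W(b)=[b-h,b+h]\cap[0,1]$, and let $\ell_h(b)$ be the average of $\ell$ over $W(b)$. The length $|W(b)|$ is concave in $b$ and at least $h$. The function $\ell_h$ is $1/h$-Lipschitz [1].

**The performance benchmark.** A policy $\pi$ maps contexts to distributions over actions. The smoothed regret against $\pi$ is
$$\mathrm{Reg}(T,\pi,h)=\mathbb E\sum_{t=1}^T\Big(\ell_t(a_t)-\mathbb E_{b\sim\pi(x_t)}\,\ell_{t,h}(b)\Big).$$
For a problem with finitely many arms, regret is defined in the same way without smoothing.

**Questions.** A *question* is a set $S$ of actions. The policy $\pi$ answers it with $f^\pi(x,S)=\pi(S\mid x)$. An *interval question* is an interval, and a *threshold question* is an upper half-line. Both may be open, closed or empty. For a linear policy, the corresponding classifiers are slabs and halfspaces.

**Binary learners.** A learner maintains a $[0,1]$-valued hypothesis $q$ on inputs $z=(x,S)$. A *query* evaluates $q(z)$. An *update* is a pair $(z,u)$ with $u\in[-1,1]$. It is an example of importance $|u|$, with label $0$ if $u>0$ and label $1$ otherwise. Up to a constant, its weighted error is $u\,q(z)$.

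**Definition 1.** Let $q_j$ be the hypothesis before update $j$. The learner is a *multiplicative $L$-learner for $f$* if every sequence of updates within its budget satisfies
$$\sum_j u_j\big(q_j(z_j)-f(z_j)\big)\le L+\sum_j u_j^2\,q_j(z_j).\tag{1}$$
It is an *additive $L$-learner for $f$* if this holds with $\sum_j u_j^2$ as the last term. Our algorithms need a budget of $T$ updates.

The additive condition is the usual regret bound of gradient descent, with the step size absorbed into $u$. The multiplicative condition is the usual bound of exponential weights. Neither asks that $f$ fit the labels, or that $q$ describe a policy.

**Lemma 1.**

1. Exponential weights over a finite class $\mathcal F$ is a multiplicative $\ln|\mathcal F|$-learner for every $f\in\mathcal F$.
2. Suppose the inputs lie in the unit ball of $\mathbb R^d$. There is a multiplicative $L$-learner, with $L=\frac12+\frac98d\ln(1+B^2T)$, for every linear function of norm at most $B$ that maps the inputs into $[0,1]$. Queries take time $O(d)$ and updates take time $O(d^2)$.

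One may use a single learner for all questions or, as CATS does, a separate learner at each node. In the second case the values of $L$ add.

**Miscellaneous notation.** We write $[K]=\{1,\dots,K\}$. The letters $c,C$ denote positive absolute constants. Arithmetic operations take unit time.

## 3 Algorithms

### 3.1 Audited flows on a tree

**A random grid.** The first step turns smoothing into a problem with about $1/h$ arms, with no discretization error.

**Lemma 2.** There is a random nondecreasing map $\rho:[0,1]\to[0,1]$ such that $\rho(b)$ is uniform on $W(b)$ for every $b$, and the expected number of values of $\rho$ is at most $4/h$.

The values of $\rho$ are our arms, and $I_i$ denotes the preimage of the $i$-th value. We add dummy arms with $I_i=\emptyset$ until the number of arms is $K=2^D\ge2$. Then $\mathbb EK\le8/h$.

Place the arms in order at the leaves of a complete binary tree. For a node $v$, the union $I_v$ of the sets $I_i$ below $v$ is an interval. For the current context $x$, write
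$$q_v=q(x,I_v)\ \ (v\ne\text{root}),\qquad q_{\rm root}=1,\qquad \sigma_v=\sum_{w\text{ child of }v}q_w .$$
The answers of a policy form a flow, meaning that $q_v=\sigma_v$ at each internal node. Let $y_v=\operatorname{sign}(q_v-\sigma_v)$ at internal nodes and $y_v=0$ at leaves.

> **Algorithm 1: FlowTree**
>
> Draw the grid. Set $\eta=\min\{\frac1{10}\sqrt{L/(KT)},\frac1{384K}\}$ and $\gamma=2\eta K$. In each round, observe $x$ and do the following.
>
> 1. Consider the descent from the root that moves from $v$ to a child $w$ with probability $q_w/\sigma_v$, or uniformly if $\sigma_v=0$. Let $p_v$ be the probability that it visits $v$.
> 2. Play arm $i$ with probability $P_i=(1-\gamma)p_i+\gamma/K$, and observe its loss $\ell_i$.
> 3. Toss a fair coin.
>    - *Heads (loss update).* Update at $(x,I_i)$ with $u=\eta\ell_i/P_i$.
>    - *Tails (audit).* Draw a depth $k\in[D]$ with probability proportional to $2^{k/2}$, then a uniform node $v$ of that depth. Let $\omega_v$ be the probability of drawing $v$. Update at $(x,I_v)$ with $u=2\eta\,(y_v-y_{{\rm parent}(v)})/\omega_v$.

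A loss update lowers the answer at one leaf. The audits carry this change to the rest of the tree.

### 3.2 Smoothed $\epsilon$-greedy with binary search

Here arm $i\in[K]$ stands for the center $i/K$, where $K=2^D$. The internal node that separates leaves $\theta$ and $\theta+1$ is called $\theta$. Its answer is $q_\theta=q(x,(\theta/K,1])$.

**Choosing an action.** The procedure $\mathrm{Search}(q)$ draws one uniform $U\in(0,1)$ and descends from the root, turning right at $\theta$ exactly when $q_\theta>U$. The same $U$ is used at every node.

**Choosing an example.** A *$V$-sketch* of a cost vector $\mathsf c\in\mathbb R^K$ is a random pair $(\theta,s)\in[K-1]\times\{\pm1\}$ with
$$V\,\mathbb E\big[s\,\mathbf 1\{i>\theta\}\big]=\mathsf c(i)-\mathsf c(1)\qquad\text{for all }i .$$
The loss of one uniformly random action yields a $(4/h)$-sketch of $i\mapsto\ell_h(i/K)$ in constant time (Lemma 4).

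An error at $\theta$ may be caused by an ancestor of $\theta$. We therefore train the worst node in
$$A(\theta,s)=\{\theta'\text{ on the path from the root to }\theta,\text{ inclusive}:\ s(\theta'-\theta)\ge0\}.$$

> **Algorithm 2: SearchTree**
>
> Let $K\ge2$ be the least power of two with $K\ge T/h$. Set $V=4/h$, $\epsilon=\min\{1,(V^2L/T)^{1/3}\}$ and $\eta=\epsilon/V$. In each round, observe $x$ and do one of the following.
>
> 1. With probability $1-\epsilon$, let $i=\mathrm{Search}(q)$ and play uniformly in $W(i/K)$.
> 2. Otherwise play uniformly in $[0,1]$ and form a sketch $(\theta,s)$. Let $\theta'$ maximize $s\,q_{\theta'}$ over $A(\theta,s)$. Update the question of $\theta'$ at $x$ with $u=\eta s$.

**Computational complexity.** Both algorithms query an answer only when they need it.

**Theorem 1.** FlowTree makes at most $2D+5$ queries and one update per round, where $\mathbb ED\le\log_2(8/h)$. SearchTree makes at most $D=O(\log(2T/h))$ queries and at most one update per round. Their other work is $O(D)$ per round. Drawing the grid takes expected time $\tilde O(1/h)$, once.

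### 3.3 Off-policy optimization

Suppose now that $(x_t,\ell_t)$ are i.i.d. The logged actions have known densities $P_t(\cdot\mid x_t)\ge p_{\min}$, which may depend on the past. Let $\mathcal H$ be a class of binary classifiers on $\mathcal X\times[K-1]$, accessed through weighted empirical risk minimization.

> **Algorithm 3: SearchTree_Off**
>
> 1. Keep record $t$ with probability $p_{\min}/P_t(a_t\mid x_t)$. Sketch the kept records, obtaining $(x_j,\theta_j,s_j)_{j\le n}$.
> 2. For $k=1,\dots,N$, let $w_{jk}$ be the distribution on $A(\theta_j,s_j)$ with
> $$w_{jk}(\theta)\propto\exp\Big(\sqrt{8\ln D/N}\sum_{k'<k}s_jf_{k'}(x_j,\theta)\Big),$$
> and let $f_k\in\arg\min_{f\in\mathcal H}\sum_{j,\theta}w_{jk}(\theta)\,s_jf(x_j,\theta)$.
> 3. Let $\bar q=\frac1N\sum_kf_k$. Return the policy $\hat\pi$ that plays uniformly in $W(i/K)$, where $i=\mathrm{Search}(\bar q(x,\cdot))$.

## 4 Performance guarantees

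All proofs are in the appendices.

**Theorem 2.** Suppose the learner is a multiplicative $L$-learner for $f^\pi$ on interval questions. Then FlowTree satisfies
$$\mathrm{Reg}(T,\pi,h)\le114\sqrt{TL/h}.$$
With a separate multiplicative $L_0$-learner at each node, its regret is $O(\sqrt{TL_0}/h)$.

With $L=\ln|\Pi|$, the first bound is the rate of [1]. It now holds for any learner satisfying (1), whether or not its answers are consistent.

**Theorem 3.** Suppose the learner is an additive $L$-learner for $f^\pi$ on threshold questions. Then SearchTree satisfies
$$\mathrm{Reg}(T,\pi,h)\le8\,(T/h)^{2/3}L^{1/3}+1 .$$
When run on the random grid with a separate additive $L_0$-learner at each node, its regret is $O(T^{2/3}L_0^{1/3}/h)$.

Lemma 1 turns these theorems into algorithms that need no oracle.

**Corollary 1.**

1. Let $\mathcal F$ be a finite class of binary classifiers on $\mathcal X$. Consider all deterministic policies for which the preimage of every threshold question belongs to $\mathcal F$. Against each of them:
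   - SearchTree has regret $O(T^{2/3}(\ln|\mathcal F|)^{1/3}/h)$, in expected time $O(|\mathcal F|\log(2/h))$ per round.
   - FlowTree has regret $O(\sqrt{T\ln|\mathcal F|}/h)$, in expected time $O(|\mathcal F|^2\log(2/h))$ per round.
2. Let $\mathcal X$ lie in the unit ball of $\mathbb R^d$. Consider all policies such that, for every interval $I$, we have $\pi(I\mid x)=\langle w_I,x\rangle$ on $\mathcal X$ with $\|w_I\|\le B$. Against each of them, FlowTree has regret $O(\sqrt{dT\ln(2+BT)}/h)$, in expected time $O(d\log(2/h)+d^2)$ per round.

In part 1, SearchTree has the architecture and base class of CATS. With $\varrho=\ln|\mathcal F|/(Th^3)$, its bound is $T\varrho^{1/3}$, whereas the realizable bound of [2] is $T\varrho^{1/5}$.

For the off-policy guarantee, let $\lambda_0$ denote expected loss and $\lambda_h$ expected smoothed loss.

**Theorem 4.** Let $\mathcal H$ have VC dimension at most $d\ge1$. For every deterministic $\pi$ such that $(x,\theta)\mapsto\mathbf 1\{\pi(x)>\theta/K\}$ belongs to $\mathcal H$, Algorithm 3 satisfies
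$$\mathbb E\,\lambda_0(\hat\pi)\le\lambda_h(\pi)+\frac1{Kh}+\frac Ch\left(D\sqrt{\frac d{p_{\min}T}}+\sqrt{\frac{\ln D}N}\right).$$

If $\mathcal H$ consists of these classifiers for $\pi\in\Pi$, one may take $d$ to be the pseudo-dimension of $\Pi$. The estimation error then grows only logarithmically in $K$.

**Which questions suffice?** A *black-box reduction* knows $T$, $L$ and the permitted questions. It is given a multiplicative $L$-learner for $f^\pi$, with $\pi$ unknown. It may run many copies of the learner and use unlimited queries and computation. It makes at most $Q\ge T$ updates in total, at any contexts and times, so it may replay old data.

For $K\ge2$ arms, let $\mathcal S$ be a family of nonempty proper subsets of $[K]$ that is closed under complement. Call $\mathcal S$ *spanning* if its indicator vectors and the constant vector span $\mathbb R^K$. Let $\mathfrak R(\mathcal S)$ be the least worst-case regret of a black-box reduction that asks questions from $\mathcal S$.

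**Theorem 5.** For each $K$ there is a constant $C_K$ such that, if $C_K\ln^2Q\le L\le T/C_K$, then
$$\mathfrak R(\mathcal S)=\begin{cases}\Theta_K(\sqrt{TL})&\text{if $\mathcal S$ contains every singleton,}\\ \Theta_K(T^{2/3}L^{1/3})&\text{if $\mathcal S$ is spanning but omits a singleton,}\\ \Theta_K(T)&\text{if $\mathcal S$ is not spanning.}\end{cases}$$
The upper bounds use at most one update per round. The lower bounds hold for i.i.d. data.

For example, take a tree policy with four leaves whose two lower nodes use the same classifier. Its node classifiers answer the questions $\{3,4\}$ and $\{2,4\}$. These do not span, since $(1,-1,-1,1)$ is orthogonal to both and to the constant vector. So no black-box reduction can compete with every tree policy using only a learner that competes with its node classifiers.

Our last theorem gives the dependence on the bandwidth.

**Theorem 6.** Let $h\le1/6$ and $L\ge C\ln^8Q$. The worst-case smoothed regret of every black-box reduction, on i.i.d. data, is at least:

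1. $c\sqrt{TL/h}$, whatever questions it asks, if $T\ge CL/h$;
2. $c\,(T/h)^{2/3}L^{1/3}/\ln(1/h)$, if it asks only threshold questions and $T\ge CL/h^2$;
3. $T(1-2^{k+2}h)-1$, if it makes at most $k$ queries per round.

## 5 Conclusion

Logarithmic-time learning with continuous actions does not require realizability. Interval questions give the optimal regret, threshold questions give $T^{2/3}$, and the node classifiers of a general tree policy give no guarantee.

Our bounds hold in expectation against an oblivious adversary, and the online algorithms need learners that output probabilities. We have not evaluated the algorithms experimentally.

## A Binary learners

*Proof of Lemma 1.* Both arguments are standard.

**Part 1.** Let $g\in[0,1]$ be a random variable with mean $q$, and let $|u|\le1$. Since $e^y\le1+y+y^2$ on $[-1,1]$ and $g^2\le g$,
$$\ln\mathbb E\,e^{-ug}\le-uq+u^2q.\tag{2}$$
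Give $g\in\mathcal F$ the weight $|\mathcal F|^{-1}\exp(-\sum_ju_jg(z_j))$, and predict the weighted mean. By (2), the logarithm of the total weight is at most $\sum_j(u_j^2-u_j)q_j(z_j)$. It is at least $-\ln|\mathcal F|-\sum_ju_jf(z_j)$. This gives (1).

**Part 2.** We use the online Newton step with the projection of [21] and a second-order correction to $u$. Start from $w_1=0$ and $A_0=I/B^2$. Predict $\langle w_j,x\rangle$ clipped to $[0,1]$.

On update $(x_j,u_j)$, let $w_j'$ be the projection of $w_j$ onto $\{w:0\le\langle w,x_j\rangle\le1\}$ in the $A_{j-1}$-norm. Then $\langle w_j',x_j\rangle$ equals the prediction $q_j$. Set
$$\tilde u_j=u_j-\tfrac12u_j^2,\quad g_j=\tilde u_jx_j,\quad A_j=A_{j-1}+\tfrac49g_jg_j^\top,\quad w_{j+1}=w_j'-A_j^{-1}g_j .$$
These steps take time $O(d^2)$ if $A_j^{-1}$ is maintained.

Let $w^*$ be the comparator and $f_j=\langle w^*,x_j\rangle$. The projection does not increase the distance to $w^*$, so
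$$\|w_{j+1}-w^*\|_{A_j}^2\le\|w_j-w^*\|_{A_{j-1}}^2+\tfrac49\tilde u_j^2(q_j-f_j)^2-2\tilde u_j(q_j-f_j)+g_j^\top A_j^{-1}g_j .$$
We have $\frac49g_j^\top A_j^{-1}g_j\le\ln(\det A_j/\det A_{j-1})$, and these logarithms sum to at most $d\ln(1+B^2T)$. Also $\frac49\tilde u_j^2\le u_j^2$ and $(q_j-f_j)^2\le q_j+f_j$. Summing over $j$ gives
$$\sum_j\tilde u_j(q_j-f_j)\le L+\tfrac12\sum_ju_j^2(q_j+f_j).$$
Adding $\frac12\sum_ju_j^2(q_j-f_j)$ to both sides gives (1). ∎

## B Proofs of Theorems 1 and 2

### B.1 The random grid

*Proof of Lemma 2.* Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[0,1]$. Let $\rho(b)$ be the first of them that lies in $W(b)$. It is uniform on $W(b)$.

Suppose that $b<b'$ and $\rho(b)>\rho(b')$. Both endpoints of $W(\cdot)$ are nondecreasing, so both points lie in both windows. Each would then precede the other in the sequence. Hence $\rho$ is nondecreasing.

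If $\xi_j$ is a value of $\rho$, some window contains $\xi_j$ and no earlier point. Windows have length at least $h$. So one of $[\xi_j-h/2,\xi_j]$ and $[\xi_j,\xi_j+h/2]$ lies in $[0,1]$ and contains no earlier point. This has probability at most $2(1-h/2)^{j-1}$, and the sum over $j$ is $4/h$. ∎

### B.2 Regret with finitely many arms

We analyze Algorithm 1 on the binary tree and also on the *star*, whose root has the $K$ arms as children. On the star the audit uses $\omega_v=1/K$.

**Lemma 3.** On either tree, if the learner is a multiplicative $L$-learner for $f^\pi$, the regret against $\pi$ is at most $40\sqrt{KTL}$.

*Proof.* If $\eta\ne\frac1{10}\sqrt{L/(KT)}$, the claimed bound exceeds $T$. So assume equality. Fix a round, and condition on the past and on $(x,\ell)$. Let $f_v$ be the probability that $\pi$ chooses an arm below $v$. Define the *defect*
$$\Gamma=\sum_{v\text{ internal}}|q_v-\sigma_v| .$$

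**The descent follows the answers up to the defect.** For an internal node $v$,
$$\sum_{w\text{ child of }v}|p_w-q_w|=|p_v-\sigma_v|\le|p_v-q_v|+|q_v-\sigma_v| .$$
This also holds when $\sigma_v=0$. Since $p_{\rm root}=q_{\rm root}$, induction gives, at every depth $k$,
$$\sum_{\operatorname{depth}(v)=k}|p_v-q_v|\le\Gamma,\qquad\sum_{\operatorname{depth}(v)=k}q_v\le1+\Gamma.\tag{3}$$

**The audit measures the defect.** The vector $f$ is a flow, and $f_{\rm root}=q_{\rm root}$. Collecting the coefficient of each $y_v$ gives
$$\sum_{v\ne\rm root}(y_v-y_{{\rm parent}(v)})(q_v-f_v)=\sum_{v\text{ internal}}y_v(q_v-\sigma_v)=\Gamma .$$
Let $v$ now be the random node that is updated, with weight $u$. This identity and (3) give
$$\mathbb E[u(q_v-f_v)]=\frac\eta2\Big(\sum_i\ell_i(q_i-f_i)+2\Gamma\Big)\ge\frac\eta2\Big(\sum_i\ell_i(p_i-f_i)+\Gamma\Big).\tag{4}$$

**The remaining $\Gamma$ pays for the variance.** We have $P_i\ge p_i/2$ and $P_i\ge\gamma/K=2\eta$. By (3),
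$$\sum_i\frac{q_i}{P_i}\le2K+\frac\Gamma{2\eta}.$$
At depth $k$ of the binary tree, $1/\omega_v=c_DK2^{(k-D)/2}$, where $c_D=\sum_{k=1}^D2^{(k-D)/2}<3.42$. Hence, on both trees,
$$\frac1{\omega_v}\le4K,\qquad\sum_{v\ne\rm root}\frac{q_v}{\omega_v}\le12K(1+\Gamma).$$
A loss update has $|u|\le1/2$. An audit has $|u|\le4\eta/\omega_v\le16\eta K<1$. So all updates are legal, and
$$\mathbb E[u^2q_v]\le\frac{\eta^2}2\Big(2K+\frac\Gamma{2\eta}+192K(1+\Gamma)\Big)\le\frac\eta2\,(194\eta K+\Gamma),\tag{5}$$
where the last step uses $192\eta K\le1/2$.

Subtracting (5) from (4) cancels $\Gamma$. Sum over rounds and apply (1):
$$\mathbb E\sum_t\sum_i\ell_{t,i}(p_{t,i}-f_{t,i})\le\frac{2L}\eta+194\eta KT .$$
Playing $P$ in place of $p$ costs at most $\gamma T=2\eta KT$. The total is $39.6\sqrt{KTL}$. ∎

### B.3 Proof of Theorem 2

Condition on $\rho$. Apply Lemma 3 to the policy that draws $b\sim\pi(x)$ and plays $\rho(b)$. Its answer at node $v$ is $f^\pi(x,I_v)$.

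The data are independent of $\rho$. By Lemma 2, the loss of this policy, averaged over $\rho$, is exactly the smoothed loss of $\pi$. The regret is therefore at most
$$40\,\mathbb E\sqrt{KTL}\le40\sqrt{8TL/h}\le114\sqrt{TL/h}.$$
With separate learners take $L=2KL_0$. The bound becomes $40\sqrt{2TL_0}\,\mathbb EK=O(\sqrt{TL_0}/h)$. ∎

### B.4 Proof of Theorem 1

In FlowTree, sampling $i$ and computing $p_i$ require the two children of each internal node on the path to $i$. An audit requires $v$, its children, its parent and its sibling. Jensen's inequality gives $\mathbb ED\le\log_2\mathbb EK$.

The grid is determined once every window contains a point. This takes $O(h^{-1}\log(2/h))$ draws in expectation. Sorting the points and sliding a window over them then yields $\rho$.

In SearchTree, each of the two branches reads one path. ∎

## C Proofs of Theorems 3 and 4

### C.1 Sketches and binary search

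**Lemma 4.** Given a uniform $a\in[0,1]$ and the value $\ell(a)$, one can form a $(4/h)$-sketch of $i\mapsto\ell_h(i/K)$ in constant time.

*Proof.* Draw $\zeta$ uniformly from $(0,1)$ and let
$$J=\{i:\ a\in W(i/K),\ |W(i/K)|\le h/\zeta\}.$$
The second condition has probability $h/|W(i/K)|$. Hence $\mathbb E[\ell(a)\mathbf 1_J(i)]=h\,\ell_h(i/K)$.

Since $|W(\cdot)|$ is concave, $J$ is an interval with an interval removed. So $\mathbf 1_J$ has at most four *jumps*, that is, pairs $(\theta,s)$ with $s=\mathbf 1_J(\theta+1)-\mathbf 1_J(\theta)\ne0$. Their locations have closed forms.

Output each jump with probability $\ell(a)/4$. With the remaining probability, output $\theta=K/2$ and a uniform sign. Then
$$\mathbb E[s\mathbf 1\{i>\theta\}\mid a,\zeta]=\tfrac14\ell(a)\big(\mathbf 1_J(i)-\mathbf 1_J(1)\big).$$
Taking expectations proves the lemma. ∎

**Lemma 5.** Let $q\in[0,1]^{K-1}$ be arbitrary and let $i=\mathrm{Search}(q)$. For all $(\theta,s)$,
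$$s\Pr(i>\theta)\le\max_{\theta'\in A(\theta,s)}s\,q_{\theta'} .$$
If $f\in[0,1]^{K-1}$ is nonincreasing, then $\max_{\theta'\in A(\theta,s)}s f_{\theta'}=sf_\theta$.

*Proof.* Suppose $i>\theta$, and let $\theta'$ be the lowest common ancestor of leaves $\theta$ and $i$. Its subtree contains leaves $\theta$ and $\theta+1$, so it lies on the path to node $\theta$. Leaf $\theta$ is on its left, so $\theta'\ge\theta$. The search turned right there, so $U<q_{\theta'}\le\max_{A(\theta,+1)}q$. This proves the case $s=+1$.

If $i\le\theta$, apply the same argument to leaves $i$ and $\theta+1$. It gives $U\ge\min_{A(\theta,-1)}q$. Thus $\Pr(i>\theta)\ge\min_{A(\theta,-1)}q$, which is the case $s=-1$.

The last claim holds because $\theta\in A(\theta,s)$ and $s(\theta'-\theta)\ge0$ on that set. ∎

Let $i^*$ be a random arm, and put $f_\theta=\Pr(i^*>\theta)$. Let $(\theta,s)$ be a $V$-sketch of $\mathsf c$, and let $\theta'$ maximize $sq_{\theta'}$ over $A=A(\theta,s)$. The definition of a sketch and Lemma 5 give
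$$\mathbb E\,\mathsf c(i)-\mathbb E\,\mathsf c(i^*)\le V\,\mathbb E\Big[\max_Asq-\max_Asf\Big]\le V\,\mathbb E\big[s(q_{\theta'}-f_{\theta'})\big].\tag{6}$$

### C.2 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Round $b\sim\pi(x)$ to $i^*=\max\{1,\lceil Kb\rceil\}$. Then $i^*>\theta$ exactly when $b>\theta/K$. By the Lipschitz property, rounding costs at most $T/(Kh)\le1$ in total.

We may assume $\epsilon<1$, since otherwise the bound is trivial. Let $r_t$ be the left side of (6) in round $t$, given the past and $(x_t,\ell_t)$. An update occurs with probability $\epsilon$ and has $u=\eta s$. The additive guarantee and (6) give
$$\epsilon\sum_t\Big(\frac\eta V\,\mathbb Er_t-\eta^2\Big)\le L .$$
Exploration costs at most $\epsilon T$. The regret against the rounded policy is therefore at most
$$\epsilon T+\frac{VL}{\epsilon\eta}+V\eta T=3\,(V^2T^2L)^{1/3}.\tag{7}$$
Substituting $V=4/h$ proves the first claim.

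On the random grid, node $\theta$ asks the threshold question $\bigcup_{i>\theta}I_i$, and arms are played directly. To explore, play a uniform arm $j$. Output each of the at most two jumps of $\mathbf 1_{\{j\}}$ with probability $\ell_j/2$, and otherwise output $K/2$ with a uniform sign. This is a $2K$-sketch of the arm losses.

Now use (7) with $V=2K$ and $L=KL_0$. The bound is $O(KT^{2/3}L_0^{1/3})$. Average over $\rho$ as in Appendix B.3. ∎

*Proof of Corollary 1.* Place a learner from Lemma 1 at each node, and use Theorems 1–3. For FlowTree in part 1, use the class $\{f(1-f'):f,f'\in\mathcal F\}$. It suffices because every interval is the difference of two upper half-lines. ∎

### C.3 Proof of Theorem 4

Given the past and $(x_t,\ell_t)$, record $t$ is kept with probability $p_{\min}$, and a kept action is uniform. Hence $n$ is binomial with parameters $(T,p_{\min})$. Given $n$, the sketched records are i.i.d. Define
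$$\Psi(q)=\mathbb E\max_{\theta'\in A(\theta,s)}s\,q(x,\theta'),$$
and let $\hat\Psi$ be its empirical version. Let $f\in\mathcal H$ be the threshold classifier of $\pi$. By (6) and rounding,
$$\lambda_0(\hat\pi)-\lambda_h(\pi)\le\frac1{Kh}+\frac4h\big(\Psi(\bar q)-\Psi(f)\big).$$

Assume $n\ge1$. For each $j$, the distributions $w_{jk}$ are exponential weights over at most $D$ options, with gains in an interval of length one. Their average regret is at most $\sqrt{\ln D/(2N)}$ [22, Theorem 2.2]. Together with the optimality of each $f_k$, this gives
$$\hat\Psi(\bar q)-\sqrt{\tfrac{\ln D}{2N}}\le\frac1{nN}\sum_{j,k,\theta}w_{jk}(\theta)s_jf_k(x_j,\theta)\le\frac1{nN}\sum_{j,k,\theta}w_{jk}(\theta)s_jf(x_j,\theta)\le\hat\Psi(f).$$

We use three standard facts about Rademacher complexity:

- It is unchanged by taking convex hulls.
- It is at most $C\sqrt{d/n}$ for a class of VC dimension $d$.
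- For pointwise maxima of functions from $D$ classes, it is at most the sum of the $D$ complexities [23, Lemma 9.1].

List each $A(\theta,s)$ as $D$ elements, repeating some if needed. Symmetrization then gives $\mathbb E[\Psi(\bar q)-\hat\Psi(\bar q)\mid n]\le CD\sqrt{d/n}$. Also $\mathbb E[\hat\Psi(f)\mid n]=\Psi(f)$.

If $n=0$, the excess loss is at most $1$. So, after enlarging $C$, we may use $CD\sqrt{d/(n+1)}$ in all cases. Jensen's inequality and $\mathbb E\frac1{n+1}\le\frac1{p_{\min}T}$ finish the proof. ∎

## D Proofs of Theorems 5 and 6

### D.1 Upper bounds for general questions

If $\mathcal S$ contains every singleton, apply Lemma 3 to the star.

Suppose that $\mathcal S$ is spanning. Let $\chi(a)=(\mathbf 1\{a\in S\})_{S\in\mathcal S}$. There are affine functions $\psi_a(q)=c_{a,0}+\sum_Sc_{a,S}q_S$ with $\psi_a(\chi(j))=\mathbf 1\{a=j\}$. Redefining the last one, we may assume $\sum_a\psi_a\equiv1$.

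Let $p_a$ be proportional to $\psi_a(q)_+$. The normalizer is at least $1$, so $p_a\le\psi_a(q)_+$. For $f=f^\pi(x,\cdot)$ we have $\psi_a(f)=\pi(a\mid x)\ge0$. Therefore
$$\sum_a\ell_a\big(p_a-\pi(a\mid x)\big)\le\sum_{a,S}\ell_a\mathbf 1\{\psi_a(q)>0\}\,c_{a,S}\,(q_S-f_S).$$

Play $p$ with probability $1-\epsilon$. Otherwise draw $a$ and $S$ uniformly, play $a$, and update at $(x,S)$ with
$$u=\eta\,\ell_a\mathbf 1\{\psi_a(q)>0\}\,c_{a,S}/c^*,\qquad c^*=\max\{1,\max_{a,S}|c_{a,S}|\}.$$
The calculation leading to (7) applies with $V=K|\mathcal S|c^*$. It gives regret $O_K(T^{2/3}L^{1/3})$.

### D.2 A learner that reveals nothing

Each lower bound draws a random instance, and some realization has at least the average regret. Contexts are uniform on a set of size $T^3$. The deterministic action $\pi(x)\in[K]$ and the loss distribution at $x$ are drawn independently for different $x$. Let $\mu$ be the law of $\pi(x)$, and put $m=\mathbb E_\mu\chi(a)$.

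Some context repeats with probability at most $1/(2T)$. We condition on distinct contexts, which changes the expected regret by at most $1$.

**The blind learner.** Fix a finitely supported distribution $\nu$ on $[0,1]^{\mathcal S}$ with mean $m$. The blind learner runs exponential weights with prior $\nu$, separately at each context. It stores vectors $G_x\in\mathbb R^{\mathcal S}$, initially zero. An update $((x,S),u)$ subtracts $u$ from $G_{x,S}$. The prediction is
$$q(x,S)=\frac{\mathbb E_{g\sim\nu}\big[g_Se^{\langle G_x,g\rangle}\big]}{\mathbb E_{g\sim\nu}\big[e^{\langle G_x,g\rangle}\big]} .$$
Define
$$\Lambda(G)=\ln\mathbb E_\nu e^{\langle G,g-m\rangle},\quad Y(G,a)=\langle G,\chi(a)-m\rangle-\Lambda(G),\quad\Phi=\sum_xY(G_x,\pi(x)).$$
Initially $\Phi=0$. By (2), each update increases $\Phi$ by at least $u(q-f^\pi)-u^2q$.

**The actual learner.** It behaves blindly until $\Phi$ first exceeds $L-1$, and predicts $f^\pi$ from then on. Before that update, the terms $u(q-f^\pi)-u^2q$ sum to at most $L-1$. That update adds at most $1$, and later terms are nonpositive. So the actual learner satisfies (1) on every sequence of updates.

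**The blind run.** This is the run in which every copy of the learner stays blind. With shared randomness, it agrees with the actual run until some copy has $\Phi>L-1$. Condition on the contexts and the reduction's coins. The blind run is then a function of the observed losses, which has two consequences.

- The action in round $t$ is independent of the part of the instance at $x_t$.
- Given the transcript at any update, the vectors $G_x$ are fixed and the actions $\pi(x)$ are independent. The law of $\pi(x)$ is $\mu$ conditioned on the loss observed at $x$, if there is one.

We will show that, at each update, $\Phi>L/2$ has conditional probability at most $Q^{-2}$. Since $L\ge2$, a union bound over updates then shows that the two runs agree except with probability $1/Q\le1/T$.

### D.3 A concentration inequality

The reduction chooses $G$, so we need a bound that is uniform in $G$. Let
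$$M(G)=\max_a|\langle G,\chi(a)-m\rangle|,\qquad H=\ln\big(2/\min_a\mu(a)\big)>1 .$$

**Lemma 6.** Let $Z$ be a symmetric, finitely supported random vector with $m+Z\in[0,1]^{\mathcal S}$. Suppose that, for some $\kappa\in(0,1/2]$,
$$\mathbb E\langle G,Z\rangle^2\ge8\kappa M(G)^2\qquad\text{for all }G .$$
Let $\nu$ be the equal mixture of the laws of $m+Z$ and of $\chi(a)$ with $a\sim\mu$. Let $\mu'$ satisfy $|\mathbb E_{\mu'}\langle G,\chi(a)-m\rangle|\le\delta M(G)$ for all $G$, where $\delta\le\kappa/4$. Then, with $\lambda=\kappa^2/(4H)$,
$$\mathbb E_{a\sim\mu'}\,e^{\lambda Y(G,a)}\le e^{\lambda\delta^2/\kappa}\qquad\text{for all }G .$$

*Proof.* Write $M=M(G)$. By Jensen's inequality and the symmetry of $Z$,
$$e^{\Lambda(G)}\ge\tfrac12+\tfrac12\mathbb E\cosh\langle G,Z\rangle\ge1+2\kappa M^2 .$$
Thus $\Lambda(G)\ge\kappa M^2$ when $M\le1$. Since $\Lambda$ is convex and $\Lambda(0)=0$, it follows that $\Lambda(G)\ge\kappa M$ when $M\ge1$. Hoeffding's lemma gives
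$$\lambda^{-1}\ln\mathbb E_{\mu'}e^{\lambda Y(G,a)}\le\delta M-\Lambda(G)+\lambda M^2/2.\tag{8}$$
Put $M_0=2H/\kappa>1$, so that $\lambda M_0=\kappa/2$. There are three cases.

*Case $M\le1$.* The right side of (8) is at most $\delta M-\frac34\kappa M^2\le\delta^2/\kappa$.

*Case $1\le M\le M_0$.* It is at most $(\kappa/4-\kappa+\kappa/4)M=-\kappa M/2$.

*Case $M>M_0$.* Let $G'=(M_0/M)G$. Since $\nu$ gives $\chi(a)$ mass at least $\mu(a)/2$, we have $Y(G,a)\le H$. The function $Y(\cdot,a)$ is concave and vanishes at $0$, so
$$Y(G',a)\ge(M_0/M)\,Y(G,a)\ge Y(G,a)-H .$$
Apply the previous case to $G'$. The left side of (8) is then at most $H-\kappa M_0/2=0$. ∎

Suppose each posterior satisfies the hypothesis with parameter $\delta_x$. Independence and Markov's inequality give
$$\Pr\Big(\Phi>\frac1\kappa\sum_x\delta_x^2+\frac{8H\ln Q}{\kappa^2}\Big)\le Q^{-2}.\tag{9}$$

We use two choices of $Z$.

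**General questions.** Suppose $m_S\in[\frac1{2K},1-\frac1{2K}]$ for all $S$. Let the coordinates of $Z$ be independent and uniform on $\{\pm\frac1{2K}\}$. Since $M(G)^2\le2^K\|G\|_2^2$, we may take $\kappa=1/(32K^22^K)$.

**Threshold questions.** Suppose $\mathcal S$ consists of the sets $\{a>\theta\}$ and their complements, and $m_S\in[\frac14,\frac34]$. We use the dyadic decomposition familiar from private counting [24]. Let $D=\lceil\log_2K\rceil$. Choose one of the $D+1$ dyadic partitions of $[2^D]$ uniformly, and give its blocks independent uniform values in $\{\pm\frac14\}$. Let $Z_{\{a>\theta\}}=-Z_{\{a\le\theta\}}$ be the value of the block containing $\theta$.

For a block $I$, put $\bar G(I)=\sum_{\theta\in I,\,\theta<K}(G_{\{a>\theta\}}-G_{\{a\le\theta\}})$. Every interval is a disjoint union of at most $2D$ blocks. Hence
$$M(G)\le\max_{a,a'}|\langle G,\chi(a)-\chi(a')\rangle|\le2D\max_I|\bar G(I)| .$$
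Also $\mathbb E\langle G,Z\rangle^2=\frac1{16(D+1)}\sum_I\bar G(I)^2$. So we may take $\kappa=1/(512D^2(D+1))$.

### D.4 Three lower bounds

**Lemma 7.** For any $\mathcal S$, if $L\ge\max\{2,16\ln Q\}$ and $T\ge KL$, then $\mathfrak R(\mathcal S)\ge\sqrt{KTL/128}-3$.

*Proof.* Let $\mu$ be uniform, and let $\nu$ be the law of $\chi(a)$ with $a\sim\mu$. Set $\Delta=\sqrt{KL/(32T)}\le1/4$. The loss of arm $a$ is Bernoulli with mean $\frac12-\Delta\mathbf 1\{a=\pi(x)\}$.

After arm $j$ is observed, the posterior satisfies
$$\frac{\mu'(a)}{\mu(a)}=\frac{1\pm2\Delta\mathbf 1\{a=j\}}{1\pm2\Delta/K}.$$
Hence $\mathbb E_\mu(\mu'/\mu)^2\le1+8\Delta^2/K$. Our choice of $\nu$ gives $\mathbb E_\mu e^{Y(G,a)}=1$. By Cauchy–Schwarz, $\mathbb E_{\mu'}e^{Y(G,a)/2}\le e^{4\Delta^2/K}$. For a context with no observation, the same expectation is at most $1$.

Therefore $\Phi\le8T\Delta^2/K+4\ln Q\le L/2$, except with probability $Q^{-2}$. The blind run has regret $\Delta T(1-1/K)\ge\Delta T/2$. Disagreement between the runs costs at most $2$, and the conditioning costs at most $1$. ∎

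**Lemma 8.** If $\mathcal S$ is not spanning and $L\ge C_K\ln(2Q)$, then $\mathfrak R(\mathcal S)\ge T/(2K)-3$.

*Proof.* Choose $\varphi\in\mathbb R^K$ with $\|\varphi\|_\infty=1$, orthogonal to the constant vector and to every question. For each $x$ draw a uniform sign $y$. Let $\pi(x)=a$ with probability $(1+y\varphi_a)/K$, and let the loss of arm $a$ be $(1-y\varphi_a)/2$.

Then $\mu$ is uniform, and $\chi(\pi(x))$ has mean $m$ for either value of $y$. So (9) applies with the general choice of $Z$ and with all $\delta_x=0$. For $C_K$ large enough, its threshold is at most $L/2$.

The blind run has expected loss $1/2$ per round. The policy has expected loss $\frac12-\|\varphi\|_2^2/(2K)\le\frac12-\frac1{2K}$. Conclude as in Lemma 7. ∎

For the remaining case, split the arms into $r\ge1$ *risky* arms and a nonempty set of *safe* arms. Let $\mu_\alpha$ spread mass $\alpha$ uniformly over the risky arms and mass $1-\alpha$ uniformly over the safe ones.

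**Lemma 9.** Suppose that, for every $\alpha\in(0,1/2]$, the prior $\mu_\alpha$ admits a vector $Z$ as in Lemma 6 with the same constant $\kappa$. Set $\alpha=(\kappa r^2L/(32T))^{1/3}$. If
$$\alpha\le\min\{\tfrac12,\tfrac{\kappa r}8\}\qquad\text{and}\qquad L\ge32\kappa^{-2}\ln(2K/\alpha)\ln(2Q),$$
then $\mathfrak R(\mathcal S)\ge\alpha T/4-2$.

*Proof.* Draw $\pi(x)\sim\mu_\alpha$. Safe arms have loss $1/4$. A risky arm has loss $0$ if it equals $\pi(x)$, and otherwise its loss is a fresh fair bit.

The arm $\pi(x)$ has the least mean loss at every $x$. So the regret is the expected sum of nonnegative gaps between mean losses, and we may stop that sum early. Let $n=\lfloor2\alpha T\rfloor$. Let $\tau$ be the round of the $(n+1)$-st risky play, or $T$ if there is none.

**The learner stays blind until $\tau$.** A safe play reveals nothing. Consider a play of a risky arm $j$, whose prior mass is $\beta=\alpha/r$. The posterior mass of $j$ is $0$ or $2\beta/(1+\beta)$, and the other masses are rescaled. So the posterior is within total variation distance $\beta$ of the prior. Lemma 6 therefore applies with $\delta_x=2\alpha/r\le\kappa/4$.

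Until the action of round $\tau$ is chosen, at most $n$ risky losses have been observed. During this period
$$\frac1\kappa\sum_x\delta_x^2\le\frac{8\alpha^3T}{\kappa r^2}=\frac L4 .$$
Also $H\le\ln(2K/\alpha)$, so the threshold in (9) is at most $L/2$. The two runs thus take the same actions through round $\tau$, except with probability $1/T$.

**The blind run has large regret.** In the blind run, a safe play has expected gap $\alpha/4$. A risky play has expected gap
$$\frac{1-\beta}2-\frac{1-\alpha}4\ge\frac18\ge\frac\alpha4 .$$
The expected sum of the gaps through round $\tau$ is therefore at least $\min\{\alpha T/4,(n+1)/8\}=\alpha T/4$. This sum lies in $[0,T]$, so disagreement between the runs costs at most $1$. The conditioning costs at most $1$. ∎

### D.5 Proof of Theorem 5

Appendix D.1 gives the first two upper bounds, and the third is trivial. Lemmas 7 and 8 give the first and third lower bounds.

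Suppose that $\{j\}\notin\mathcal S$. Let $j$ be the only risky arm. The family is closed under complement, so each question and its complement both contain a safe arm. Hence $m_S\in[\frac1{2K},1-\frac1{2K}]$ for $\alpha\le1/2$. The general choice of $Z$ applies, with $\kappa$ depending only on $K$.

The conditions of Lemma 9 follow from $C_K\ln^2Q\le L\le T/C_K$, because $\ln(2K/\alpha)=O_K(\ln T)$. The lemma gives $\mathfrak R(\mathcal S)=\Omega_K(T^{2/3}L^{1/3})$. ∎

### D.6 Proof of Theorem 6

Let $K=\lfloor1/(2h)\rfloor$, so that $K\ge3$ and $K\ge1/(4h)$. Divide $[0,1]$ into $K$ equal blocks. Given an instance with $K$ arms, make the loss constant on each block, and let $\pi$ play midpoints of blocks. Blocks have length at least $2h$, so smoothing does not change the loss of $\pi$.

Identify each question with the set of midpoints that it contains. Answer questions containing all or none of the midpoints exactly, and discard their updates. This preserves (1). A reduction for continuous actions thus gives a reduction for $K$ arms with the same regret.

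**Part 1** is Lemma 7.

**Part 2.** Let arms $1$ and $K$ be safe, so that $r=K-2\ge K/3$. For $\alpha\le1/2$, every threshold has $m_S\in[\frac14,\frac34]$. The threshold choice of $Z$ gives $\kappa=\Theta(1/\ln^3K)$.

The product $\kappa r$ is bounded below by an absolute constant, so $T\ge CL/h^2$ implies the first condition of Lemma 9. Since $K\le T\le Q$, the assumption $L\ge C\ln^8Q$ implies the second. The regret is at least $c\,(K^2T^2L)^{1/3}/\ln K$.

**Part 3.** Use a uniform context space of size $(k+1)T^2$. Draw each $\pi(x)$ uniformly and independently, and let the loss of arm $a$ be $\mathbf 1\{a\ne\pi(x)\}$. The learner always predicts $f^\pi$, which satisfies (1).

The current context was seen or queried in an earlier round with probability at most $1/T$. Suppose it was not, and fix the reduction's coins and the values of $\pi$ at all other contexts. The action is then the output of a binary decision tree of depth $k$ applied to the uniform arm $\pi(x_t)$. It is correct with probability at most $2^k/K\le2^{k+2}h$. Summing over rounds proves the claim. ∎
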